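Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 60G40

# A SHORT PROOF OF THE LIMITING DESCRIPTION OF A GAUSSIAN ONE-ARMED BANDIT WITH UNKNOWN VARIANCE

Kolnogorov described the limit of Bayesian batch control of a Gaussian one-armed bandit with unknown mean and variance by a differential equation in which the variance estimate is only a parameter. We give a short proof of this description. It rests on two facts: a strategy loses little by inspecting the data only at widely spaced checkpoints, and such a strategy is insensitive to a small error in the variance. The evolution of the variance estimate never has to be examined. The differentiability of the risk, which the original derivation assumes, is replaced by regularity that we prove.

*Keywords: one-armed bandit; batch processing; Bayesian risk; optimal stopping; Brownian bridge.*

## Introduction

The subject of this article is the main result of Kolnogorov [1], whose setting is the following. There are $N=KM$ items of data, split into $K$ batches of size $M\ge2$, and one of two actions is applied to each batch. The first action gives incomes with a known distribution and zero mean. The second gives independent Gaussian incomes with unknown mean $m$ and variance $D$. It is compulsory for the first $t_0K$ batches, where $t_0\in(0,1)$ is fixed and $t_0K$ is an integer. Put
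$$m=\alpha(\overline D/N)^{1/2},\qquad D=\beta\overline D,\qquad(\alpha,\beta)\in\Theta=[-c,c]\times[\beta_0,1],\quad\beta_0>0 .$$
The prior density $\varrho(\alpha,\beta)$ is continuous on $\Theta$ and zero outside it. The regret is $N\max(m,0)$ minus the expected total income. The Bayesian risk $R_N$ is the least possible prior mean of the regret.

According to [1], as $K\to\infty$ the normalized risk and the Bayesian strategy are described by equation (9) below, and $R_N$ has the asymptotics (8). The derivation there computes the kernel of the Bellman equation, establishes eight auxiliary lemmas, and then expands the risk in a Taylor series, assuming that the derivatives exist. A companion paper [2] treats a different variance estimate.

The reduction of a one-armed bandit to a stopping problem is due to [3], and its description by a differential equation goes back to [4]. For known variance, [5] gives the existence and Lipschitz continuity of the limiting risk, with a derivation of the equation that it calls nonrigorous. Formal limits for more general bandits are given in [6]. The closest rigorous work is Adusumilli [7]. It characterizes the limiting risk through viscosity solutions and limits of experiments, and it also discusses substituting an estimate for the variance.

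Our proof uses none of the lemmas of [1, 2] and no existence, comparison or approximation theorem for differential equations. Several of its devices are borrowed. Filling in Gaussian observations by Brownian bridges is a standard sufficiency argument (cf. [8, 9]). The exponential normalization and the Lipschitz bounds in Step 2 are as in [5]. Bounding a second derivative from above by semiconcavity and from below by the equation is a classical method of stochastic control, as is verification with weak derivatives [10].

Section 1 writes the risk as an infimum over stopping rules. Section 2 proves two lemmas and then the limiting description, which is Theorem 2.

## 1. Stopping Rules and the Bayesian Risk in Invariant Form

Let $\varepsilon=1/K$. Suppose that the second action has been applied to $n=tN$ items, where $t\ge t_0$ is a multiple of $\varepsilon$. We take $K$ so large that $n>7$. Let $X$ be the sum of these incomes and $S$ the sum of their squared deviations from the sample mean. The statistics
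$$x=X/(\overline DN)^{1/2},\qquad s=S/(n\overline D)$$
are sufficient. Given $(\alpha,\beta)$, they are independent, with $x\sim\mathcal N(t\alpha,t\beta)$ and $ns/\beta\sim\chi^2_{n-1}$.

Divide the future incomes of the second action by $(\overline DN)^{1/2}$. They can then be realized as the increments, over intervals of length $1/N$, of
$$Y_u=\alpha u+\beta^{1/2}W_u,\qquad u\ge0,$$
where $W$ is a standard Brownian motion. A *rule* is a stopping time $\tau\le1-t$ for $Y$, with independent randomization allowed. We need two special kinds of rules.

- A *batch rule* observes $Y$ only at multiples of $1/N$ and stops only at multiples of $\varepsilon$.
- An *$h$-rule*, where $0<h\le1$, observes $Y$ and stops only at the *checkpoints* $\min(ih,1-t)$, $i=0,1,\dots$

If $h$ is a multiple of $\varepsilon$, every $h$-rule is a batch rule.

Suppose that a strategy gives $\tau K$ further batches to the second action. Incomes of the first action are mere randomization, so $\tau$ is a batch rule. By Wald's identity, the normalized regret on the remaining horizon is
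$$\ell(\tau;\alpha,\beta)=(1-t)\alpha^+-\alpha\,\mathbf E_{\alpha,\beta}\tau=\mathbf E_{\alpha,\beta}\big[\alpha^+(1-t-\tau)+\alpha^-\tau\big]\in[0,c],\tag{1}$$
where $\alpha^\pm=\max(\pm\alpha,0)$. Conversely, any batch rule is realized by using the second action for time $\tau$ and the first action afterwards.

Suppressing the dependence on $(x,t)$, put
$$\varphi(\alpha,\beta)=\beta^{-1/2}e^{-(x-t\alpha)^2/(2t\beta)}\varrho(\alpha,\beta),\qquad J(\tau,\beta)=\int_{-c}^c\ell(\tau;\alpha,\beta)\varphi(\alpha,\beta)\,d\alpha .$$
The function studied in [1] is the normalized posterior risk multiplied by the normalizing integral of the posterior density, namely
$$r_\varepsilon(x,s,t)=\inf_{\text{batch rules}}\int_0^\infty J(\tau,\beta)\,q_n(s/\beta)\frac{d\beta}{\beta},\qquad q_n(z)=\Big(\frac n{4\pi}\Big)^{1/2}z^{\frac{n-3}2}e^{-\frac{n(z-1)}2}.\tag{2}$$
The recursion (15)–(16) of [1] is the Bellman equation for (2). We work with (2) directly.

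**Theorem 1.** *Let $b_n=ns/V$, where $V\sim\chi^2_{n-3}$. Then $\mathbf E(b_n-s)^2=O(s^2/n)$, and there are numbers $a_n,\kappa_n=1+O(1/n)$ such that*
$$r_\varepsilon(x,s,t)=a_n\inf_{\text{batch rules}}\mathbf E\,J(\tau,b_n),\tag{3}$$
$$\frac{R_N}{(\overline DN)^{1/2}}=t_0\iint_\Theta\alpha^-\varrho\,d\alpha\,d\beta+\frac1{\kappa_{t_0N}(2\pi t_0)^{1/2}}\int_0^\infty\!\!\int_{-\infty}^\infty r_\varepsilon(x,s,t_0)\,dx\,ds.\tag{4}$$

*Proof.* Let $\chi^2_j(\cdot)$ denote the chi-squared density. Then $q_n(z)=\kappa_n\,n\chi^2_{n-1}(nz)$, where by Stirling's formula
$$\kappa_n=(2\pi)^{-1/2}e^{n/2}(n/2)^{1-n/2}\,\Gamma\big(\tfrac{n-1}2\big)=1+O(1/n).$$
Hence $\varphi(\alpha,\beta)q_n(s/\beta)/\beta$ is $\kappa_n(2\pi t)^{1/2}$ times the joint density of $(\alpha,\beta,x,s)$. Conditioning on $(x,s)$ at time $t_0$ gives (4), whose first term is the regret of the compulsory stage.

Since $\chi^2_{n-1}(z)=z\chi^2_{n-3}(z)/(n-3)$, we have
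$$\frac{q_n(s/\beta)}\beta=a_n\cdot\frac{ns}{\beta^2}\,\chi^2_{n-3}\Big(\frac{ns}\beta\Big),\qquad a_n=\frac{n\kappa_n}{n-3}.$$
The factor after $a_n$ is the density of $b_n$ at $\beta$, which gives (3). Finally, $\mathbf EV^{-1}=1/(n-5)$ and $\mathbf EV^{-2}=1/((n-5)(n-7))$. Therefore $\mathbf E(b_n-s)^2=s^2(2n+35)/((n-5)(n-7))$. □

## 2. Passage to the Limit. Differential Equation

For all real $x$, $s>0$ and $0<t\le1$, define
$$r(x,s,t)=\inf_{\text{all rules}}J(\tau,s),\qquad r^h(x,s,t)=\inf_{h\text{-rules}}J(\tau,s),\tag{5}$$
$$g_1(x,s,t)=\int_{-c}^c\alpha^+\varphi(\alpha,s)\,d\alpha,\qquad g_2(x,s,t)=\int_{-c}^c\alpha^-\varphi(\alpha,s)\,d\alpha .$$
Thus $r$ and $r^h$ are risks for the *known* variance $s$, and $g_1,g_2$ are the functions (24) of [1]. All four vanish for $s\notin[\beta_0,1]$. Below, $C$ denotes constants independent of $K,h,x,t$ and the rule. In particular, $0\le J\le C$.

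**Lemma 1.** *For every $s$ and every rule $\tau$ there is an $h$-rule $\tau'$ with $|J(\tau',s)-J(\tau,s)|\le Ch$. Consequently,*
$$r\le r^h\le r+Ch.\tag{6}$$

*Proof.* Let $\beta=s$. Between consecutive checkpoints, $Y$ is its linear interpolant plus $s^{1/2}$ times an independent Brownian bridge, whose law does not involve $\alpha$. Replace these bridges by simulated ones. The resulting path $Y'$ has the law of $Y$ for every $\alpha$, and at each checkpoint its whole past is known. So the first checkpoint $\tau'\ge\tau(Y')$ is an $h$-rule, and $0\le\mathbf E_{\alpha,s}\tau'-\mathbf E_{\alpha,s}\tau\le h$. Now apply (1). □

**Lemma 2.** *Let $\omega$ be the modulus of continuity of $\varrho$ on $\Theta$. For every $h$-rule $\tau$ and all $\beta,s\in[\beta_0,1]$,*
$$|J(\tau,\beta)-J(\tau,s)|\le C\big(h^{-1/2}|\beta-s|+\omega(|\beta-s|)\big).\tag{7}$$
*If $s>0$ is at distance at least $d>0$ from $\{\beta_0,1\}$, then (7) holds for all $\beta>0$, with $C$ depending on $d$.*

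*Proof.* The rule observes $j\le2/h$ independent Gaussian increments with variances proportional to $\beta$. Their joint density $p_\beta$ satisfies $\partial_\beta\log p_\beta=(Q-j)/(2\beta)$ with $Q\sim\chi^2_j$. Hence
$$\int|\partial_\beta p_\beta|\le\frac{(2j)^{1/2}}{2\beta}\le\frac{1}{\beta_0h^{1/2}}.$$
Since $0\le\tau\le1$, it follows that $|\mathbf E_{\alpha,\beta}\tau-\mathbf E_{\alpha,s}\tau|\le Ch^{-1/2}|\beta-s|$.

The derivative of $\beta^{-1/2}e^{-y/\beta}$ is bounded on $[\beta_0,1]$ uniformly in $y\ge0$. So $|\varphi(\alpha,\beta)-\varphi(\alpha,s)|\le C(|\beta-s|+\omega(|\beta-s|))$, and (7) follows.

If both $\beta$ and $s$ lie outside $[\beta_0,1]$, the left side of (7) is zero. If exactly one does, then $|\beta-s|\ge d$ and it suffices that $J$ is bounded. □

For fixed $s$, call a continuous function $f(x,t)$ on $\mathbb R\times(0,1]$ *regular* if $v=e^{x^2/(2st)}f$ and its weak derivatives $v_t,v_x,v_{xx}$ are functions bounded in absolute value by $Ce^{C|x|}$.

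**Theorem 2.** (a) *As $K\to\infty$, $r_\varepsilon-r\to0$ uniformly in $x$, in the batch times $t\in[t_0,1]$, and in $s$ from any compact subset of $(0,\infty)\setminus\{\beta_0,1\}$. Moreover,*
$$\lim_{K\to\infty}\frac{R_N}{(\overline DN)^{1/2}}=t_0\iint_\Theta\alpha^-\varrho\,d\alpha\,d\beta+\frac1{(2\pi t_0)^{1/2}}\int_{\beta_0}^1\int_{-\infty}^\infty r(x,s,t_0)\,dx\,ds.\tag{8}$$

(b) *For each $s$, the function $r$ is the unique regular function that satisfies $r(x,s,1)=0$ and, for almost all $(x,t)$,*
$$\min\Big((1-t)g_1-r,\ \ r_t+\frac r{2t}+\frac xt\,r_x+\frac s2\,r_{xx}+g_2\Big)=0.\tag{9}$$

(c) *A rule is optimal in the limiting problem exactly when it follows the smaller term of (9), with ties resolved arbitrarily. That is, almost surely along the path $(x+Y_u,s,t+u)$, the second term vanishes for almost all $u<\tau$ and the first term vanishes at $u=\tau$. The first time $\tau^*$ at which the first term vanishes is such a rule.*

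*Proof.* **Step 1: convergence.** Take $h=\varepsilon\lceil K^{2/3}\rceil$, and let $\delta$ be the expectation of the right side of (7) at $\beta=b_n$. By Theorem 1, $\mathbf E|b_n-s|=O(K^{-1/2})$. Since $\omega$ is bounded and $\omega(0+)=0$, we get $\delta\to0$ with the uniformity stated in (a).

Every $h$-rule is a batch rule, and every batch rule is a rule. Omitting the arguments $x,t$, we therefore obtain from (3), (6) and (7)
$$r^h(s)-\delta-Ch\ \le\ \mathbf E\,r^h(b_n)-Ch\ \le\ \mathbf E\,r(b_n)\ \le\ \frac{r_\varepsilon(s)}{a_n}\ \le\ \inf_{h\text{-rules}}\mathbf E\,J(\tau,b_n)\ \le\ r^h(s)+\delta .$$
Thus $|r_\varepsilon/a_n-r|\le Ch+\delta\to0$.

For every rule, Markov's inequality for $V^2$ gives
$$\mathbf E\,J(\tau,b_n)\le Ce^{-x^2/4}\,\mathbf P(b_n\le1)\le Ce^{-x^2/4}\min(1,s^{-2}).\tag{10}$$
So dominated convergence turns (4) into (8). This proves (a).

**Step 2: the equation.** Fix $s\in[\beta_0,1]$, since for other $s$ all terms of (9) are zero. Let $w,w^h,\gamma_1,\gamma_2$ denote $r,r^h,g_1,g_2$ multiplied by $e^{x^2/(2st)}$. By the product rule, the same factor turns the two terms of (9) into
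$$A=(1-t)\gamma_1-w,\qquad B=Lw+\gamma_2,\qquad\text{where }L=\partial_t+\tfrac s2\,\partial_{xx}.$$

Put $e_\alpha(x,t)=e^{\alpha x/s-\alpha^2t/(2s)}$ and $\nu(d\alpha)=s^{-1/2}\varrho(\alpha,s)\,d\alpha$. By (1) and (5),
$$w(x,t)=\inf_{\tau\le1}\int\big[(1-t)\alpha^+-\alpha\,\mathbf E_{\alpha,s}\min(\tau,1-t)\big]\,e_\alpha(x,t)\,\nu(d\alpha),$$
where the family of stopping times does not depend on $(x,t)$. The functions under the infimum are locally Lipschitz. They and their derivatives $\partial_t,\partial_x,\partial_{xx}$ are bounded by $C\cosh(cx/s)$, uniformly in $\tau$. An infimum preserves Lipschitz bounds and concavity. Hence $w$ is locally Lipschitz, and $w-C\cosh(cx/s)$ is concave in $x$ for large $C$. In the sense of distributions,
$$|w|,\ |w_t|,\ |w_x|\le Ce^{C|x|},\qquad w_{xx}\le Ce^{C|x|}.\tag{11}$$

Write $Z_u=(x+Y_u,t+u)$ and $\mathbf E_0=\mathbf E_{0,s}$. The Cameron–Martin formula states that, on events determined by a bounded stopping time $\tau$, the law $\mathbf P_{\alpha,s}$ has density $e_\alpha(Y_\tau,\tau)$ with respect to $\mathbf P_{0,s}$. We have $e_\alpha(x,t)e_\alpha(Y_u,u)=e_\alpha(Z_u)$. So the second form of (1), with $\alpha^-\tau=\int\alpha^-\mathbf 1_{u<\tau}\,du$, gives
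$$e^{x^2/(2st)}J(\tau,s)=\mathbf E_0\Big[(1-t-\tau)\gamma_1(Z_\tau)+\int_0^\tau\gamma_2(Z_u)\,du\Big].\tag{12}$$

An $h$-rule either stops at once or waits for the next checkpoint. Also, $\mathbf E_0\gamma_2(Z_u)=\gamma_2(x,t)$. Backward induction over the finitely many checkpoints therefore gives, for $t\le1-h$,
$$w^h=\min\big((1-t)\gamma_1,\ h\gamma_2+\mathbf E_0w^h(Z_h)\big).$$
Hence the function $B^h=\gamma_2+h^{-1}(\mathbf E_0w^h(Z_h)-w^h)$ is nonnegative, and it vanishes where $w^h<(1-t)\gamma_1$. By (6), $w^h\to w$ locally uniformly as $h\to0$. So on any compact subset of the open set $\{A>0\}$, we have $B^h=0$ for small $h$.

Now move the difference quotient onto a test function $\zeta\in C_c^\infty(\mathbb R\times(0,1))$. For small $h$,
$$\iint B^h\zeta\,dx\,dt=\iint\Big(\gamma_2\zeta+w^h\,\frac{\mathbf E_0\zeta(x-Y_h,t-h)-\zeta(x,t)}h\Big)\,dx\,dt .$$
By Taylor's formula for $\zeta$, the quotient tends boundedly to $-\zeta_t+\frac s2\zeta_{xx}$. By the Gaussian tail bound, it is dominated by $Ce^{-x^2/8}$. Since $0\le w^h\le\gamma_1\le Ce^{C|x|}$, it follows that $B^h\to B$ as distributions. Thus
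$$B\ge0,\qquad B=0\ \text{ on }\{A>0\}.$$

In particular, $\frac s2w_{xx}\ge-w_t-\gamma_2$. Together with (11), this places the distribution $w_{xx}$ between $\pm Ce^{C|x|}$. It is therefore a function, and $r$ is regular. The rule $\tau=0$ shows that $A\ge0$, and clearly $w(x,1)=0$. Hence $r$ solves (9).

**Step 3: uniqueness and the strategy.** Let $v$ be $e^{x^2/(2st)}$ times any regular solution, and define $A,B$ with $v$ in place of $w$. Then, for every rule,
$$\mathbf E_0v(Z_\tau)=v(x,t)+\mathbf E_0\int_0^\tau Lv(Z_u)\,du .$$
To see this, extend $v$ by zero to $t>1$ and apply Itô's formula to its mollifications. They converge to $v$ pointwise, and their images under $L$ converge to $Lv$ almost everywhere. All these functions are bounded by $Ce^{C|x|}$, and $Y_u$ has a density for $u>0$. So dominated convergence applies.

Substituting this identity into (12), we get
$$e^{x^2/(2st)}J(\tau,s)=v(x,t)+\mathbf E_0\Big[A(Z_\tau)+\int_0^\tau B(Z_u)\,du\Big].\tag{13}$$
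Both terms in the brackets are nonnegative. Both vanish for $\tau^*=\min\{u\ge0:A(Z_u)=0\}$, which is a rule because $A$ is continuous and $A(x,1)=0$. Taking the infimum over $\tau$ gives $v=w$, which completes (b). By (13), a rule is optimal exactly when both terms vanish almost surely, which is (c). □

**Remark.** If $\varrho$ is Lipschitz on $\Theta$, Step 1 gives $r_\varepsilon-r=O(K^{-1/3})$, uniformly in $M$.

The limiting description is now proved. The same formulas show what it means for a finite number of batches.

**Corollary.** (i) *The limit (8) is attained by batch strategies that estimate the variance only once, at time $t_0$.*

(ii) *Suppose that one term of (9) is at least $\eta>0$ almost everywhere in an open set $U\subset\mathbb R\times(\beta_0,1)\times(0,1)$. Then on any compact subset of $U$, for $t\ge t_0$ and all large $K$, the Bayesian batch strategy chooses the action corresponding to the other term.*

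*Proof.* (i) Compute $(x,s)$ at time $t_0$. If $s\notin[\beta_0,1]$, take $\tau'=0$. Otherwise use the $h$-rule $\tau'$ that Lemma 1 constructs from $\tau^*$, with $h$ as in Step 1. This choice is measurable in $(x,s)$, because $r$ is jointly continuous for $s\in[\beta_0,1]$ by (6), (7) and (11). The two lemmas give $|\mathbf EJ(\tau',b_n)-r|\le Ch+\delta\to0$ for $s\ne\beta_0,1$. By (10), we may integrate over $(x,s)$ as in (4).

(ii) Suppose that the first term is at least $\eta$. By (7), stopping at once costs $a_n\mathbf EJ(0,b_n)\to(1-t)g_1\ge r+\eta$. By part (a), this is not optimal for large $K$.

Suppose that the second term is at least $\eta$. Then the first vanishes in $U$. Apply (13) with a variance $\beta$ in place of $s$. For almost all $\beta$ in a neighbourhood of $s$ of fixed size, it gives $J(\tau,\beta)-J(0,\beta)\ge\varepsilon/C$ for every rule $\tau\ge\varepsilon$, because for small $\varepsilon$ the path stays in $U$ up to time $\varepsilon$ with probability at least $1/2$. The probability that $b_n$ falls outside this neighbourhood is exponentially small in $n$, and hence is $o(\varepsilon)$. By (3), stopping at once is strictly better than continuing. □

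## Conclusion

The limiting equation, strategy and risk formula of [1] follow from a comparison with a known-variance problem on a coarse grid of checkpoints. No derivative in $s$ occurs in (9) because, for each $s$, the limit is the risk (5) of a problem with known variance $s$. By the corollary, the variance estimate from the initial stage need never be updated. That stage may be an arbitrarily small fraction $t_0$ of the horizon, and by (1) making it compulsory raises the normalized risk by at most $ct_0$.
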